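# What can be forecast from the codifference of a linear fractional stable motion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codifference matrix of the linear fractional stable motion (LFSM) has been proposed as a substitute for the covariance matrix in forecasting. Many $\alpha$-stable laws share this matrix. We ask when one of them makes the sign of the next increment a fair coin, independent of the past, and we answer for every stability parameter $\alpha$, Hurst exponent $H$, and set of observation times. Such a law always exists if $\alpha\le1$ or $1/2\le H\le1/\alpha$. Otherwise, it exists exactly when $1-1/\alpha\le H<1/2$ and all the lags lie in an explicit window given by Hanner's inequality. We also determine the parameters for which some linear forecast beats the random walk under all these laws. Finally, we find how many observations the codifference needs to rule out a zero conditional mean. For $1<\alpha<2$, this number is equivalent to $e^{-1}(\alpha-1)^{-1/(1-2H)}$ as $H\uparrow1/2$ and to $e^{-1}C_\alpha^{1/(\alpha H-1)}$ as $H\downarrow1/\alpha$, where $C_\alpha$ is the optimal von Bahr–Esseen constant for martingales.

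## 1 Introduction

The law of a fractional Brownian motion (fBm) is determined by its covariance. This covariance gives the best forecast of a future increment [13], and it shows that one past increment is informative as soon as $H\ne1/2$.

For the LFSM, the $\alpha$-stable counterpart of the fBm, dependence is usually measured by the codifference [1, 15]. Garcin, Sawaya, and Valade [10] base a forecasting method on it. They replace the observations by triangular combinations of independent stable variables with the same codifference matrix, and they compute the forecast and its error in this auxiliary model. As they point out, the matrix does not determine the joint law.

Other work on stable prediction starts from a specified law. This is the case for minimum-dispersion predictors [4, 6], for the decompositions attached to regression and to metric projection [3], and for the prediction of extreme paths [9]. We ask a different question: **how much predictability follows from the codifference matrix itself?**

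The closest fact known to us concerns sub-stable processes [15, Sections 3.8 and 7.9]. If $1/2\le H<1/\alpha$, a Lévy motion of index $1/H$, multiplied by a suitable random constant, is $\alpha$-stable and has the codifference matrix of the LFSM. Its increments have independent signs. This construction is unavailable in the rough case $H<1/2$ and in the persistent case $H>1/\alpha$, and we know of no earlier study of the question there.

We obtain three results.

- Theorem 1 characterizes when the codifference is compatible with a completely unpredictable direction. Two classical inequalities, each involving three dates, are the only obstructions, whatever the number of observations.
- Theorem 2 gives the exact set of parameters for which the codifference guarantees that a linear forecast improves on the random walk.
- Theorem 3 shows that, as $H$ approaches the band $[1/2,1/\alpha]$, exponentially many observations are needed to force a nonzero conditional mean. It gives both the exponential rate and the prefactor.

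Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to parameters like those of [10], and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Model description: stable laws with the codifference of the LFSM

### 2.1 Jointly stable variables

A symmetric $\alpha$-stable ($S\alpha S$) variable $Z$ of scale $\|Z\|$ has characteristic function $\exp(-\|Z\|^\alpha|\theta|^\alpha)$. For $0<p<\alpha$, its $L^p$ norm is a constant multiple of $\|Z\|$, so we measure errors by their scale. We use three standard facts [15, Chapters 2–4].

**(S1)** A finite jointly $S\alpha S$ family $(Z_i)$ is represented by kernels $z_i$ in an $L^\alpha$ space, with $\|\sum c_iZ_i\|^\alpha=\int|\sum c_iz_i|^\alpha$. Conversely, any family of kernels defines a jointly $S\alpha S$ family.

**(S2)** For $\alpha>1$, let $[Y,V]=\int y\,v^{\langle\alpha-1\rangle}$ be the covariation, where $x^{\langle a\rangle}=|x|^a\operatorname{sign}x$. Then $\mathbb E[Y|V]=[Y,V]\,\|V\|^{-\alpha}V$ for $V\neq0$. Consequently, $\mathbb E[Y|Z_1,\dots,Z_n]=0$ if and only if $[Y,V]=0$ for every linear combination $V$ of the $Z_i$. Indeed, the latter condition gives $\mathbb E[Ye^{iV}]=0$ for all such $V$.

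**(S3)** Let $\alpha<\alpha'\le2$, and let $W>0$ have Laplace transform $\exp(-\lambda^{\alpha/\alpha'})$. Multiplying an independent $S\alpha'S$ family by $W^{1/\alpha'}$ gives an $S\alpha S$ family in which every linear combination keeps its scale.

### 2.2 Inequalities for the scale

Let $1\le\alpha\le2$. The inequalities of Hanner [11] and Clarkson state that
$$
(\|f\|+\|g\|)^\alpha+\big|\|f\|-\|g\|\big|^\alpha\le\|f+g\|^\alpha+\|f-g\|^\alpha\le2\|f\|^\alpha+2\|g\|^\alpha. \tag{1}
$$
The optimal 2-uniform convexity inequality of Ball, Carlen, and Lieb [2, Proposition 3] is equivalent to
$$
t\mapsto\|f+tg\|^2-(\alpha-1)t^2\|g\|^2\quad\text{is convex.} \tag{2}
$$

For $1<\alpha\le2$, put
$$
F(x)=|1-x|^\alpha-|x|^\alpha+\alpha x^{\langle\alpha-1\rangle},\qquad C_\alpha=\max_{[0,1]}F.
$$
Pinelis [14, Theorem 1.1 and Proposition 1.8] identified $C_\alpha$ as the best constant in the von Bahr–Esseen inequality for martingales. He showed that, for $\alpha<2$, $F$ increases on $[0,x_*]$ and decreases on $[x_*,1]$ for some $x_*\in(0,1)$. In particular $C_\alpha>F(0)=1$. By concavity of $x^{\alpha-1}$, $F$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[1,\infty)$. Hence $F\le C_\alpha$ on $\mathbb R$, and homogeneity and integration give
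$$
\|f+g\|^\alpha\le\|f\|^\alpha+\alpha[g,f]+C_\alpha\|g\|^\alpha. \tag{3}
$$

### 2.3 Twins of the LFSM

Let $0<\alpha\le2$, $0<H<1$, and $\beta=\alpha H$. We normalize the LFSM so that $\|X_t-X_s\|=|t-s|^H$. The matrix used in [10] has entries
$$
\operatorname{CD}(X_t,X_s)=\|X_t\|^\alpha+\|X_s\|^\alpha-\|X_t-X_s\|^\alpha=|t|^\beta+|s|^\beta-|t-s|^\beta.
$$
Knowing it amounts to knowing the scale of every increment between the dates considered, the origin included. In what follows, "the codifference" means this matrix.

We place the present at time $0$ and take the forecast horizon as the unit of time. The variable to forecast is $Y=X_1-X_0$. The observations are $U_h=X_0-X_{-h}$, for $h$ in a nonempty set of lags $T\subset(0,\infty)$. The setting of [10] is $T=\{1,\dots,d-1\}$.

A **twin** of the LFSM on $T$ is any jointly $S\alpha S$ family $(Y,(U_h)_{h\in T})$ such that
$$
\|Y\|=1,\qquad\|U_h\|=h^H,\qquad\|U_h-U_k\|=|h-k|^H,\qquad\|Y+U_h\|=(1+h)^H. \tag{4}
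$$
The LFSM and the auxiliary model of [10] are both twins. We call a twin

- **fair** if $(Y,(U_h))$ and $(-Y,(U_h))$ have the same law;
- **centered**, for $\alpha>1$, if $\mathbb E[Y|(U_h)_{h\in T}]=0$.

In a fair twin, the sign of $Y$ is uniform and independent of $(|Y|,(U_h))$. Every forecast of the direction, linear or not, then has a hit ratio of exactly $1/2$. If $\alpha>1$, a fair twin is centered, and no forecast has a smaller mean absolute error than the random-walk forecast $\widehat Y=0$.

## 3 Forecast with the codifference alone

### 3.1 Direction of the next increment

Let $\Psi(r)=\frac12(|1+r|^\alpha+|1-r|^\alpha)$.

**Theorem 1.** *Let $0<H<1$ and let $T\subset(0,\infty)$ be nonempty. If $\alpha\le1$, a fair twin on $T$ exists. If $1<\alpha\le2$, a fair twin on $T$ exists if and only if*
$$
\Psi(h^H)\le(1+h)^{\alpha H}\le1+h^{\alpha H}\qquad\text{for every }h\in T. \tag{5}
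$$

Thus a fair twin exists on $T$ as soon as one exists for each lag separately.

Necessity follows at once from (1). The difficulty is to meet all the constraints (4) together, and Appendix A does so in two steps. It first shows that any nondecreasing family of nonnegative kernels with norms $h^H$ can be given random signs that produce the distances $|h-k|^H$. It then selects a family with the required relation to $Y$.

For $\alpha=2$, condition (5) reduces to $H=1/2$. In the other cases it can also be solved.

**Proposition 1.** *Let $1<\alpha<2$. Fair twins exist as follows.*

| Hurst exponent | Sets $T$ admitting a fair twin |
|---|---|
| $H<1-1/\alpha$ | none |
| $1-1/\alpha\le H<1/2$ | exactly the subsets of $[1/h_*,h_*]$ |
| $1/2\le H\le1/\alpha$ | all |
| $H>1/\alpha$ | none |

*Here $h_*$ is the unique solution in $[1,\infty)$ of $\Psi(h^H)=(1+h)^{\alpha H}$.*

Appendix B contains the proof.

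### 3.2 Guaranteed quality of a linear forecast

By Theorem 1 and Proposition 1, a fair twin exists on the whole past exactly when $(\alpha,H)$ belongs to
$$
\mathcal B=\{\alpha\le1\}\cup\{1/2\le H\le1/\alpha\}.
$$
For $\alpha\geq1$, the same parameters appear in Dor's classification of the planes $\ell^2_{1/H}$ that embed isometrically in $L^\alpha$ [8]. Our problem is not planar, since the direction of $U_h$ changes with $h$.

Outside $\mathcal B$, define
$$
L=\left(\frac{2H}{\alpha-1}\right)^{1/(1-2H)}\ \text{ if }H<\frac12,\qquad
L=\left(\frac{C_\alpha}{\alpha H}\right)^{1/(\alpha H-1)}\ \text{ if }H>\frac1\alpha.
$$

**Theorem 2.** *There is a linear forecast whose error has scale smaller than $\|Y\|=1$ in every twin if and only if $(\alpha,H)\notin\mathcal B$. More precisely:*

*(a) If $(\alpha,H)\in\mathcal B$, some $H$-selfsimilar $S\alpha S$ process with stationary increments satisfies (4) and $\|Y-V\|\ge1$ for every linear combination $V$ of the $U_h$, $h>0$.*

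*(b) If $\alpha>1$ and $H<1/2$, set $g=(\alpha-1)h^{2H}+1-(1+h)^{2H}$. When $g>0$, every twin satisfies*
$$
\|Y+cU_h\|^2\le1-\frac{cg}{2},\qquad\text{where }c=\frac{g}{2(\alpha-1)h^{2H}}.
$$

*(c) If $H>1/\alpha$, set $g=(1+h)^\beta-1-C_\alpha h^\beta$. When $g>0$, every twin satisfies*
$$
\|Y-cU_h\|^\alpha\le1-\Big(1-\frac1\alpha\Big)cg,\qquad\text{where }c=\Big(\frac{g}{\alpha C_\alpha h^\beta}\Big)^{1/(\alpha-1)}.
$$

*In (b) and (c), $g>0$ for all $h\le1/L$.*

We prove this in Appendix C. By (a), the dichotomy is the same if the forecaster also knows that the process is selfsimilar with stationary increments.

### 3.3 Number of observations required

We now use the regular sampling of [10]. Let $n_*$ be the largest $n$ for which a centered twin exists on $\{1,\dots,n\}$, with $n_*=0$ if there is none. For the fBm, $n_*=0$ for every $H\ne1/2$. The stable case is very different.

**Theorem 3.** *Fix $1<\alpha<2$. For every $H\notin[1/2,1/\alpha]$, we have $n_*<L$. Moreover, $n_*/L\to1$ as $H$ approaches this interval, that is,*
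$$
n_*\sim\frac1e\left(\frac1{\alpha-1}\right)^{1/(1-2H)}\ \text{ as }H\uparrow\frac12,\qquad
n_*\sim\frac1e\,C_\alpha^{1/(\alpha H-1)}\ \text{ as }H\downarrow\frac1\alpha.
$$

The proof is in Appendix D. On the rough side, fair twins attain the bound asymptotically. On the persistent side there are no fair twins, and another construction is needed.

A centered twin constrains only the conditional mean of the last increment. On the persistent side, the exponential rate survives much stronger requirements.

**Proposition 2.** *Let $1<\alpha<2$ and $1<C<C_\alpha$. For every $H>1/\alpha$ close enough to $1/\alpha$, there is an $S\alpha S$ martingale $(X_k)_{k\ge0}$ with stationary increments such that*
$$
\|X_l-X_k\|=|l-k|^H\qquad\text{whenever }|l-k|\le C^{1/(\alpha H-1)}.
$$

This martingale, built in Appendix E, has exactly the codifference of a persistent LFSM over an exponentially long range.

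## 4 Application to simulated series and to rough volatility

The simulations of [10] give a hit ratio above $55\%$ at $(\alpha,H)=(1.5,0.5)$. They give hit ratios below $50\%$ for $H=0.8$ and small $\alpha$, which is interpreted there as a fourth regime of serial dependence. Both cases lie in $\mathcal B$, where the same codifference is compatible with a hit ratio of exactly $50\%$ for every method. These two effects therefore depend on features of the simulated law that the codifference does not record. Likewise, in $\mathcal B$, the error reduction computed in the auxiliary model disappears for the process of Theorem 2(a).

For sufficiently rough volatility, our results support the use of the codifference. With $h=1$, Theorem 2(b) applies as soon as $4^H<\alpha$. Over the range $1.65\le\alpha\le2$ reported in [10] for the CAC 40, this covers all $H\le0.36$. At $(\alpha,H)=(1.8,0.1)$, for example, the forecast $-cU_1$ with $c\approx0.41$ lowers the mean absolute error by at least $6.8\%$ in every twin.

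The guarantee weakens quickly as $H$ approaches $1/2$. At $(1.5,0.45)$, we find $h_*\approx354.3$ and $L=1.8^{10}\approx357.05$. Thus 354 past increments are compatible with a fair coin, whereas 358 exclude even a zero conditional mean. At $(1.5,0.48)$, more than $10^7$ past increments are compatible with a fair coin.

## 5 Conclusion

In the Gaussian case, the covariance allows an unpredictable next increment only at $H=1/2$. With the codifference, this point becomes the band $[1/2,1/\alpha]$ when $1<\alpha<2$, and the whole interval $(0,1)$ when $\alpha\le1$. Outside these ranges the codifference does imply predictability, but near the band it needs exponentially many observations to do so. None of this says that the LFSM itself is unpredictable.

We have not computed the best guaranteed error outside $\mathcal B$, for which Theorem 2 gives only upper bounds. We also do not know the analogue of Proposition 2 for $H<1/2$, as the fair twins of Theorem 1 need not have stationary increments.

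## Appendix A. Proof of Theorem 1

In a fair twin, $\|Y-U_h\|=\|Y+U_h\|=(1+h)^H$, so (1) gives (5).

For the converse, first suppose that $1\le\alpha\le2$, $\beta<1$, and $T=\{h_1<\dots<h_n\}$ satisfies (5). For $0<s\le1$, set
$$
\omega(s)=\frac{1-(1-s)^\beta}{s^\beta}=\sum_{m\ge1}\left|\binom\beta m\right|s^{m-\beta}.
$$

### A.1 Choice of the signs

**Lemma 1.** *For any $0\le r_1\le\dots\le r_n$, there is a random vector $\sigma\in\{-1,1\}^n$, with the same law as $-\sigma$, such that*
$$
\mathbb E|r_j\sigma_j-r_i\sigma_i|^\alpha=r_j^\alpha-r_i^\alpha\,\omega(h_i/h_j)\qquad(i<j). \tag{6}
$$

*Proof.* If $r_i=0$, identity (6) holds for any signs. We give these indices independent uniform signs and may then assume $r_1>0$.

Put $s=h_i/h_j$, $z=r_i/r_j$, and $\Xi(z)=\frac12((1+z)^\alpha-(1-z)^\alpha)$. The left side of (6) is $r_j^\alpha\big(\Psi(z)-\Xi(z)\,\mathbb E[\sigma_i\sigma_j]\big)$. We therefore need $\mathbb E[\sigma_i\sigma_j]=R(s,z)$, where
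$$
R(s,z)=\frac{z}{\Xi(z)}\left(\frac{\Psi(z)-1}{z}+z^{\alpha-1}\omega(s)\right).
$$

For $m\ge2$, we have $(-1)^m\binom\alpha m\ge0$. Hence, on $(0,1]$,
$$
\frac{\Psi(z)-1}{z}=\sum_{m\ge1}\left|\binom{\alpha}{2m}\right|z^{2m-1},\qquad
\frac{\Xi(z)}{z}=\alpha-\sum_{m\ge1}\left|\binom{\alpha}{2m+1}\right|z^{2m}.
$$
The last sum is at most $\alpha-2^{\alpha-1}<\alpha$. A geometric expansion thus writes $z/\Xi(z)$ as a power series with nonnegative coefficients, convergent on $[0,1]$. Multiplying the series gives
$$
R(s,z)=\sum_\nu q_\nu s^{a_\nu}z^{b_\nu},\qquad q_\nu,a_\nu,b_\nu\ge0,\qquad\sum_\nu q_\nu=R(1,1)=1.
$$

Draw $\nu$ with probability $q_\nu$. Given $\nu$, let $\sigma_1$ be uniform, and let the products $\sigma_i\sigma_{i+1}$ be independent of each other and of $\sigma_1$, with means
$$
(h_i/h_{i+1})^{a_\nu}(r_i/r_{i+1})^{b_\nu}\in[0,1].
$$
These means telescope, so $\mathbb E[\sigma_i\sigma_j|\nu]=s^{a_\nu}z^{b_\nu}$. Averaging over $\nu$ gives the required correlation. ∎

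For $\alpha=2$ and $r_i=h_i^H$, this expansion of $R$ is the known expansion of the correlation of the Lamperti transform of the fBm [5].

### A.2 Choice of the moduli

**Lemma 2.** *There is a finitely valued random vector $0\le A_1\le\dots\le A_n$ such that*
$$
\mathbb EA_i^\alpha=h_i^\beta,\qquad\mathbb E\Psi(A_i)=(1+h_i)^\beta.
$$

*Proof.* Let $G(v)=\Psi(v^{1/\alpha})$. Then $G(0)=1$ and $G(v)\ge v$. As in Hanner's argument [11], $G$ is convex. Indeed, $G(v)=\max(1,v)$ if $\alpha=1$. If $\alpha>1$ and $t=v^{-1/\alpha}$, then
$$
G'(v)=\tfrac12\big((1+t)^{\alpha-1}+(1-t)^{\langle\alpha-1\rangle}\big),
$$
which is nonincreasing in $t$ because $(1+t)^{\alpha-2}\le|1-t|^{\alpha-2}$.

*A convex polygon.* The curve $h\mapsto(h^\beta,(1+h)^\beta)$ has slope $(h/(1+h))^{1-\beta}$, which is increasing and less than $1$. Let $P$ be the piecewise affine function through its points at $h=0,h_1,\dots,h_n$. It is convex, and $P\ge G$ by (5) and the convexity of $G$. Prolong its last segment to the first point $b\ge h_n^\beta$ at which it meets $G$. This point exists because the last slope is less than $1$ and $G(v)\ge v$.

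Thus $P$ belongs to the class $\mathcal P$ of convex piecewise affine functions on $[0,b]$ that dominate $G$ and equal $G$ at both ends. Call an element of $\mathcal P$ *inscribed* if all its vertices lie on the graph of $G$.

*Every element of $\mathcal P$ is a finite convex combination of inscribed elements.* This is a finite version of a description of extreme points in [12], and we prove it directly. We use induction on the number of kinks, counting twice those strictly above $G$.

Suppose that $Q\in\mathcal P$ has a kink at $z$ with $Q(z)>G(z)$. Let $\Lambda$ be the piecewise affine function equal to $1$ at $z$ and to $0$ at all other vertices of $Q$. Then $Q+t\Lambda\in\mathcal P$ exactly when $Q(z)+t\ge G(z)$ and the jumps of slope at the kinks of $Q$ remain nonnegative. These are finitely many affine inequalities in $t$, all strict at $t=0$. The first bounds $t$ from below, and the jump at $z$ bounds it from above. They define an interval $[t_-,t_+]$ with $t_-<0<t_+$.

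At each endpoint, a kink disappears or the vertex at $z$ reaches $G$. No kink is created and no other vertex moves. The induction hypothesis therefore applies to both functions $Q+t_\pm\Lambda$, and $Q$ is a convex combination of them.

*Randomization.* Let $Q$ be inscribed, with vertices $0=z_0<\dots<z_m=b$, and let $\xi$ be uniform on $(0,1)$. For $v\in[z_j,z_{j+1}]$, set $S_v=z_{j+1}$ if $\xi<(v-z_j)/(z_{j+1}-z_j)$, and $S_v=z_j$ otherwise. Then $S_v$ is nondecreasing in $v$, with $\mathbb ES_v=v$ and $\mathbb EG(S_v)=Q(v)$.

Now draw $Q$ according to the decomposition of $P$. This gives $\mathbb EG(S_v)=P(v)$, and $A_i=(S_{h_i^\beta})^{1/\alpha}$ has the stated properties. ∎

### A.3 Construction of the twin

Draw $A$ as in Lemma 2 and, given $A$, draw $\sigma$ as in Lemma 1 with $r=A$. On this probability space, take the kernels $y=1$ and $u_{h_i}=A_i\sigma_i$. Then
$$
\mathbb E|u_{h_i}|^\alpha=h_i^\beta,\qquad\mathbb E|y+u_{h_i}|^\alpha=\mathbb E\Psi(A_i)=(1+h_i)^\beta.
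$$
Since (6) is linear in $r_i^\alpha$ and $r_j^\alpha$, we also have
$$
\mathbb E|u_{h_j}-u_{h_i}|^\alpha=h_j^\beta-h_i^\beta\,\omega(h_i/h_j)=(h_j-h_i)^\beta.
$$
By (S1), these kernels define a twin. The vector $(u_{h_i})$ is symmetric, so $\mathbb E|c+\sum c_iu_{h_i}|^\alpha$ is even in $c$. The twin is therefore fair.

Three cases remain.

*Infinite $T$.* Choose a fair twin on each finite subset. The scale of $cY+\sum c_hU_h$ is a seminorm in the coefficients, bounded by $|c|+\sum|c_h|h^H$. By Tychonoff's theorem, these seminorms converge pointwise along a subnet to a seminorm $N$ on the finitely supported coefficients. The function $e^{-N^\alpha}$ is positive definite and is continuous on finite-dimensional subspaces. The theorems of Bochner and Kolmogorov give an $S\alpha S$ family with these characteristic functions. Both (4) and fairness pass to the limit.

*The case $\beta=1$.* The $S\alpha S$ Lévy motion is a fair twin. Condition (5) excludes $\beta>1$.

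*The case $\alpha\le1$.* For $\alpha=1$, we have $\beta=H<1$ and $\Psi(h^H)=\max(1,h^H)$, so (5) always holds and the construction applies. Applying (S3) to the resulting twin gives a fair twin for every $\alpha<1$. ∎

## Appendix B. Proof of Proposition 1

For any $h>0$, the right inequality in (5) holds if and only if $H\le1/\alpha$. If $H\ge1/2$, the left one holds because
$$
\Psi(h^H)\le(1+h^{2H})^{\alpha/2}\le(1+h)^{\alpha H}.
$$

Let $H<1/2$ and $q=1/H>2$. The left inequality is invariant under $h\mapsto1/h$. For $z=h^H\in(0,1]$, it reads $\varphi(z)\le0$, where
$$
\varphi(z)=\frac1\alpha\ln\Psi(z)-\frac1q\ln(1+z^q).
$$
Differentiation gives
$$
\varphi'(z)=\frac{t(z)}{1+z\,t(z)}-\frac{z^{q-1}}{1+z\cdot z^{q-1}},\qquad
t(z)=\frac{(1+z)^{\alpha-1}-(1-z)^{\alpha-1}}{(1+z)^{\alpha-1}+(1-z)^{\alpha-1}}.
$$
So $\varphi'(z)$ has the sign of $t(z)z^{1-q}-1$.

The numerator of $t$ has nonnegative Taylor coefficients. Its denominator is positive, and its coefficients are nonpositive apart from the constant term. Hence $t$ has nonnegative coefficients, and $t(z)z^{1-q}$ is a convex function of $\ln z$. This function tends to $+\infty$ as $z\to0$ and equals $1$ at $z=1$. It is less than $1$ just to the left of $1$, since $1-t(z)$ is of order $(1-z)^{\alpha-1}$ there.

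It follows that $\varphi$ strictly increases from $\varphi(0)=0$ and then strictly decreases to $\varphi(1)=(1-1/\alpha-H)\ln2$. The set $\{z\in(0,1]:\varphi(z)\le0\}$ is thus empty if $H<1-1/\alpha$. Otherwise it is $[z_*,1]$, where $z_*$ is the unique zero of $\varphi$ in $(0,1]$. Take $h_*=z_*^{-1/H}$. ∎

## Appendix C. Proof of Theorem 2

(a) If $1/2\le H\le1/\alpha$, take the symmetric Lévy motion of index $1/H$. It satisfies $\|Y-V\|^{1/H}=1+\|V\|^{1/H}$. Apply (S3) if $\alpha<1/H$.

For $\alpha=1$, let $(\sigma_t)_{t\in\mathbb R}$ be the stationary symmetric Markov process on $\{-1,1\}$ with correlation $e^{-|t|}$. Take the kernels $f_t=\sigma_{\lambda t}-\sigma_0$ under the measure $c_H\lambda^{-1-H}d\lambda\otimes\mathbb P$, $\lambda>0$. They define an $H$-selfsimilar process with stationary increments. For a suitable $c_H$,
$$
\int|f_t-f_s|=c_H\int_0^\infty(1-e^{-\lambda|t-s|})\lambda^{-1-H}d\lambda=|t-s|^H.
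$$
Given $\lambda$ and $(\sigma_t)_{t\le0}$, the kernel $f_1$ of $Y$ vanishes with probability greater than $1/2$, while the kernel of $V$ is fixed. So $0$ is a conditional median of $f_1$, and integration gives $\|Y-V\|\ge\|Y\|$. The case $\alpha<1$ follows from (S3).

(b) For $0\le c\le1$, (2) and (4) give
$$
\|Y+cU_h\|^2\le1-c+c(1+h)^{2H}-(\alpha-1)c(1-c)h^{2H}=1-cg+(\alpha-1)h^{2H}c^2.
$$
The stated $c$ lies in $(0,1/2)$ and gives the bound. If $h\le1/L$, then $(1+h)^{2H}-1<2Hh\le(\alpha-1)h^{2H}$, so $g>0$.

(c) Applying (3) to $Y+U_h$ gives $\alpha[U_h,Y]\ge g$. Applying it to $Y-cU_h$, with $c>0$, then gives
$$
\|Y-cU_h\|^\alpha\le1-cg+C_\alpha c^\alpha h^\beta.
$$
The stated $c$ gives the bound. If $h\le1/L$, then $(1+h)^\beta-1>\beta h\ge C_\alpha h^\beta$, so $g>0$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper bound

A centered twin on $\{1,\dots,n\}$ has $[Y,U_n]=0$.

If $H<1/2$, the convex function (2), with $f=U_n$ and $g=Y$, has derivative zero at $t=0$. Hence
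$$
\alpha-1\le(n+1)^{2H}-n^{2H}<2Hn^{2H-1}.
$$
If $H>1/\alpha$, (3) gives $C_\alpha\ge(n+1)^\beta-n^\beta>\beta n^{\beta-1}$. In both cases $n<L$.

The stated equivalents of $L$ follow from $(2H)^{1/(1-2H)}\to e^{-1}$ and $\beta^{-1/(\beta-1)}\to e^{-1}$.

### D.2 Lower bound as $H\uparrow1/2$

Fix $\theta\in(0,1)$ and let $h=\theta L$. Taylor expansion gives
$$
\frac{\Psi(h^{-H})-1}{(1+1/h)^\beta-1}=\frac{\alpha-1}{2H}\,h^{1-2H}\big(1+O(h^{-2H})\big)=\theta^{1-2H}\big(1+O(h^{-2H})\big).
$$
Since $h^{-2H}=o(1-2H)$, this ratio is eventually less than $1$. Then (5) holds at the lag $1/h$, so $h_*\ge\theta L$. Fair twins are centered, and therefore $n_*\ge\lfloor\theta L\rfloor$.

### D.3 Lower bound as $H\downarrow1/\alpha$

Fix $\eta\in(0,1)$ and put $\varepsilon=\beta-1$. For small $\varepsilon$, we build a centered twin with $n=\lfloor e^{-2\eta}L\rfloor-1$ lags. This suffices, since $\eta$ is arbitrary. The positive constants $c$ and $K$ depend only on $\alpha$ and $\eta$ and may change from line to line. Set
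$$
\gamma=\frac1{\alpha-1},\qquad p=(\eta\varepsilon)^\gamma,\qquad\mu=\frac1{1+p^{\alpha-1}}=\frac1{1+\eta\varepsilon},\qquad m=\mu\Big(1+\frac1p\Big)\le K\varepsilon^{-\gamma}.
$$

**Step 1: two atoms carrying $Y$.** We use a highly skewed two-point kernel, as suggested by the near-extremal laws in [14]. Take two atoms of masses $\mu$ and $\mu/p$, on which $y$ equals $1$ and $-p$ respectively. Then $\int|y|^\alpha=1$ and $\int y=0$. If $u=-x$ on both atoms, with $0\le x\le1$, then
$$
\int|y+u|^\alpha-\int|u|^\alpha=F_p(x):=\mu\left((1-x)^\alpha-x^\alpha+\frac{(x+p)^\alpha-x^\alpha}{p}\right). \tag{7}
$$
We have $F_p(0)=1$ and, by convexity, $F_p\ge\mu F$.

The numbers $b_k=(k+1)^\beta-k^\beta$ increase from $b_0=1$ and satisfy $b_k\le\beta(k+1)^\varepsilon$. As $\beta L^\varepsilon=C_\alpha$,
$$
b_n/\mu\le C_\alpha e^{-\eta\varepsilon}. \tag{8}
$$
Thus $F_p(x_*)>b_n$. Let $x_k$ be the smallest nonnegative solution of $F_p(x)=b_k$. Then
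$$
0=x_0<x_1<\dots<x_n<x_*,\qquad F(x_k)\le b_k/\mu.
$$
We set $u_k=-x_k$ on both atoms and write $a_k=x_k-x_{k-1}$.

**Step 2: the increments $a_k$ are small.** On $[0,x_*]$ we have $F(x)-1\ge cx^{\alpha-1}$. For $1\le k\le n$, (8) gives $b_k/\mu-1\le C_\alpha\ln(b_k/\mu)\le K\varepsilon\ln(k+1)$. Hence
$$
a_k\le x_k\le K\big(\varepsilon\ln(k+1)\big)^\gamma. \tag{9}
$$

We next show that $F_p'\ge\varepsilon$ on $[0,x_n]$. On a small fixed interval $[0,\delta]$, this follows from
$$
F_p'(x)\ge\mu\alpha\big((\alpha-1)(x+p)^{\alpha-2}-2\big).
$$
On $[\delta,x_*]$, we have $F_p'=\mu F'+O(p)$ uniformly. Moreover,
$$
F'(x)=\alpha x^{\alpha-2}\big(\alpha-1-J(x)\big),\qquad J(x)=x+x^{2-\alpha}(1-x)^{\alpha-1}.
$$
The function $J$ is concave, with $J(x_*)=\alpha-1<1=J(1)$. So $F'(x)\ge c(x_*-x)$ for $0<x\le x_*$. Finally, (8) and the bound $C_\alpha-F(x)\le K(x_*-x)^2$ give $x_*-x_n\ge c\sqrt\varepsilon$. Since $p\le\varepsilon$, the claim follows for small $\varepsilon$.

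As $k^\varepsilon\le C_\alpha$ for $k\le n$, we have $b_k-b_{k-1}\le K\varepsilon/k$, and therefore $a_k\le K/k$. We use this bound for $k>\varepsilon^{-\gamma-1}$ and (9) for the other $k$. With $\lambda=\ln(1/\varepsilon)$, and since $\alpha\gamma=\gamma+1$, we obtain
$$
a_k\le K(\varepsilon\lambda)^\gamma,\qquad a_kx_k^{\alpha-1}\le K(\varepsilon\lambda)^{\gamma+1}\qquad(1\le k\le n). \tag{10}
$$

**Step 3: completion of the distances.** Call an array $D(k,l)$, $0\le k<l\le n$, *representable* if it equals $\int|N_l-N_k|^\alpha$ for some kernels $N_k$. We may take $N_0=0$. Representable arrays form a convex cone, since measure spaces can be placed side by side. This cone contains the arrays $I_i(k,l)=\mathbf 1_{k<i\le l}$. We claim that it contains
$$
(l-k)^\beta-m(x_l-x_k)^\alpha=\Big[(l-k)^\beta-\frac{l-k}2\Big]+\Big[\frac{l-k}2-m(x_l-x_k)^\alpha\Big]. \tag{11}
$$

*First bracket.* We superpose pulses of all widths, in the spirit of [7]. Consider the ramps $f_{v,w}(t)=\min(1,(t-v)_+/w)$ under the measure $w^{\beta-2}dv\,dw$ on $\mathbb R\times(0,\infty)$. By scaling,
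$$
\int|f(l)-f(k)|^\alpha=Z\,(l-k)^\beta
$$
for a constant $Z$. The difference $f(1)-f(0)$ lies between $0$ and $\min(1,1/w)$ and has integral $1$ in $v$. Hence $Z\le1/\varepsilon+1/(\alpha-\beta)$.

For each integer $i$, the ramps with $[v,v+w]\subset[i-1,i]$ have mass $\int_0^1(1-w)w^{\varepsilon-1}dw=1/(\varepsilon\beta)$, and each contributes $I_i$. Removing them shows that $(l-k)^\beta-(l-k)/(\varepsilon\beta Z)$ is representable. Since $\varepsilon\beta Z\le2$ for small $\varepsilon$, the first bracket is representable.

*Second bracket.* We have
$$
(x_l-x_k)^\alpha=\sum_ia_i^\alpha I_i+\sum_{i<j}c_{ij}I_iI_j,\qquad
c_{ij}=\int_{x_{i-1}}^{x_i}\int_{x_{j-1}}^{x_j}\alpha(\alpha-1)(t-s)^{\alpha-2}\,dt\,ds.
$$
Integration gives $\sum_{j>i}c_{ij}\le\alpha a_i$ and $\sum_{i<j}c_{ij}\le\alpha a_jx_j^{\alpha-1}$.

Let $\kappa=\sqrt\varepsilon$. For $i<j$, the sequence $k\mapsto\kappa\mathbf 1_{k\ge i}-\mathbf 1_{k\ge j}$ represents the array
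$$
\kappa^\alpha I_i+I_j-\chi I_iI_j,\qquad\chi=1+\kappa^\alpha-(1-\kappa)^\alpha\ge\kappa.
$$
Summing these arrays with weights $mc_{ij}/\chi$, we find that $\sum_ie_iI_i-m(x_l-x_k)^\alpha$ is representable, where
$$
0\le e_i\le m\Big(a_i^\alpha+\alpha\kappa^{\alpha-1}a_i+\frac\alpha\kappa\,a_ix_i^{\alpha-1}\Big)\le K\big(\lambda^\gamma\varepsilon^{(\alpha-1)/2}+\lambda^{\gamma+1}\varepsilon^{1/2}\big)
$$
by (10). For small $\varepsilon$, every $e_i$ is at most $1/2$. Adding $\sum_i(\frac12-e_i)I_i$ gives the second bracket.

**Step 4: the twin.** Adjoin to the two atoms a space carrying kernels $N_k$ for (11), and set $y=0$ and $u_k=N_k$ there. Then $\int|u_l-u_k|^\alpha=(l-k)^\beta$, with $u_0=0$. By (7),
$$
\int|y+u_k|^\alpha=k^\beta+b_k=(k+1)^\beta.
$$
So (4) holds. Every linear combination $v$ of the $u_k$ takes the same value on the two atoms, whence $\int y\,v^{\langle\alpha-1\rangle}=0$. The twin is centered by (S2). ∎

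## Appendix E. Proof of Proposition 2

**Building blocks.** Let $M_0=0,M_1,\dots,M_m$ be a finitely valued martingale, normalized by $\sum_i\mathbb E|M_i-M_{i-1}|^\alpha=1$. Extend it as a constant to $i\le0$ and to $i\ge m$. For $\ell>0$, consider the kernels
$$
f_t=M_{\lfloor(t-v)/\ell\rfloor}-M_{\lfloor-v/\ell\rfloor},\qquad t\ge0,
$$
under $dv\otimes\mathbb P$, $v\in\mathbb R$. They define an $S\alpha S$ process with stationary increments. For each $v$, they form a martingale in $t$, so a future increment has zero covariation with every linear combination of past values. By (S2), the stable process is a martingale. The same holds for mixtures of such kernels over $\ell$ and $M$.

For $\ell=1$, the function $t\mapsto\int|f_t|^\alpha$ is the linear interpolation of $j\mapsto\sum_i\mathbb E|M_{i+j}-M_i|^\alpha$. Its slope is $1$ on $[0,1]$ and $\mathbb E|M_m|^\alpha$ beyond $m-1$. By scaling, there are real numbers $q_j$ such that
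$$
\psi_\ell(t):=\int|f_t|^\alpha=t+\sum_{j=1}^{m-1}q_j(t-j\ell)_+,\qquad\sum_jq_j=\mathbb E|M_m|^\alpha-1.
$$

**Choice of $M$.** Define $F_p$ by (7), with $\mu=1/(1+p^{\alpha-1})$, and fix $p$ so small that $C':=F_p(x_*)>C$. Let $\xi$ equal $-1/x_*$ with probability $p/(1+p)$, and $p/x_*$ otherwise. Then
$$
\mathbb E\xi=0,\qquad\mathbb E|1+\xi|^\alpha=1+C'\,\mathbb E|\xi|^\alpha.
$$
Let $M_1$ be a uniform sign and $M_{i+1}=M_i(1+\xi_i)$, with independent copies $\xi_i$ of $\xi$. The sum $\Sigma_m=\sum_{i\le m}\mathbb E|M_i-M_{i-1}|^\alpha$ tends to infinity, and $\mathbb E|M_m|^\alpha=1+C'(\Sigma_m-1)$. After normalization,
$$
\sum_jq_j=(C'-1)(1-1/\Sigma_m).
$$
Fix $m$ so that this sum exceeds $C-1$.

We also need two blocks with $m=2$ and $\ell=1$. The martingale just constructed gives $t+q_+(t-1)_+$ with $q_+>0$. A sum of two independent signs gives $t+q_-(t-1)_+$ with $q_-=2^{\alpha-2}-1<0$.

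**Mixture.** Let $\varepsilon=\beta-1$, $D=C^{1/\varepsilon}$, and $Q_\varepsilon=\sum_jq_jj^{-\varepsilon}$. As $\varepsilon\to0$, $Q_\varepsilon\to Q_0>C-1$. For $1\le t\le D$, direct integration gives
$$
\frac{\varepsilon\beta}{Q_\varepsilon}\int_{1/m}^D\psi_\ell(t)\,\ell^{\varepsilon-1}d\ell=t^\beta-At+B,
$$
where
$$
A=\frac{\beta}{Q_\varepsilon}\big((1+Q_0)m^{-\varepsilon}-C\big),\qquad B=\frac{\varepsilon m^{-\beta}}{Q_\varepsilon}\sum_jjq_j.
$$
Here $A$ has a positive limit and $B\to0$. For small $\varepsilon$, the function $(A-B)t+B(t-1)_+$ is therefore a nonnegative combination of the two functions $t+q_\pm(t-1)_+$. It equals $At-B$ for $t\ge1$. Adding the two corresponding blocks to the mixture gives an $S\alpha S$ martingale with stationary increments such that $\|X_t-X_0\|^\alpha=t^\beta$ for all $1\le t\le D$. ∎
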